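# Design-Based Central Limit Theorems for RCT Analyses with Many Subgroups and Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Schochet's finite population central limit theorem (CLT) for regression-adjusted subgroup effects in randomized controlled trials (RCTs) holds the numbers of subgroups and covariates fixed. This article removes both restrictions for the same estimator. We couple all $K$ subgroup estimators with one Gaussian vector and bound the largest coordinate error in finite samples. For subgroups of comparable size and bounded residuals, the joint CLT holds when $K=o(n^{2/3}/\log^2 n)$, even if the number of covariates is proportional to the sample size $n$. It holds when $K=o(n/\log^3 n)$ if a moderate number of covariates are spread evenly across subgroups. Counterexamples show that the exponent $2/3$ and the order $n/\log^3 n$ cannot be improved. With many covariates, the estimators center on leverage-weighted effects and can be correlated. We also provide a simple variance estimator that yields simultaneous confidence intervals.

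# 1. Introduction

Design-based methods justify estimators of average treatment effects (ATEs) through random assignment alone, treating potential outcomes as fixed [1-4]. Schochet [5] developed these methods for baseline subgroups. His Theorem 1 concerns a regression with a separate intercept and treatment effect for each of $K$ subgroups and common slopes for $V$ covariates. It shows that each subgroup estimator is asymptotically normal when $K$ and $V$ are fixed and each subgroup keeps a positive share of the sample. A corollary states that the estimators are asymptotically independent.

To motivate a broader theory, consider a hypothetical education RCT that reports an effect for every combination of district, grade, and demographic group. The analyst controls for many baseline measures, possibly including classroom indicators, and wants to identify the cells that benefit.

Three features of this analysis fall outside the existing theorem. First, every subgroup has a small share of the sample. Second, the covariates can outnumber the members of any one subgroup, so estimation error in the common slopes links the subgroups. Third, attention goes to the most extreme estimates, which requires a normal approximation for all subgroups at once.

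This article proves a finite sample Gaussian approximation that covers these features. It contains the CLT in [5] as a special case, drops that theorem's tail and moment conditions on the covariates, and supplies a rate. It gives the correct center and covariance when $V$ is proportional to $n$. With matching counterexamples, it also determines how quickly $K$ can grow.

Section 2 reviews related work. Section 3 presents the framework, the CLT, and variance estimation. Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the Supplementary Materials.

# 2. Related work

The closest work is [5], which builds on design-based results for post-stratification and ratio estimators [6,7]. Design-based Berry-Esseen bounds are available for statistics that are linear in the assignments [8,9]. Wang [10] studies many unadjusted subgroup estimators under superpopulation sampling. That theory allows overlapping subgroups, which ours does not, and requires subgroup sizes to exceed the seventh power of a logarithm.

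A second literature allows many covariates when estimating a single overall ATE. Lei and Ding [11] identify a leverage-related bias and correct it, and [12,13] extend the permitted range of $V$. Lu, Yang and Wang [14] allow $V$ to be proportional to $n$ for a debiased estimator that is essentially quadratic in the assignments. Our covariance formula has the same linear-plus-quadratic structure as theirs. We instead study the unmodified least squares estimator of a growing vector of effects, which involves the inverse of a random $K\times K$ matrix. The leverage cutoff of $1/2$ in our variance result also appears in the model-based theory of [15].

A third literature gives high-dimensional CLTs for sums of independent vectors [16,17], where skewness is known to produce a cubed-logarithm threshold [18], and for homogeneous sums of independent variables [19]. These results do not cover our estimator, which is a rational function of dependent assignments.

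Our proof uses transport along a Gaussian interpolation [20,21]. This was combined with exchangeable pairs by Bonis [22] and Fang and Koike [23], who also used symmetry to cancel the leading remainder. The idea of controlling every coordinate under a single coupling is from Fang and Koike [24]. The main work here is to obtain bounds for the subgroup regression that depend only logarithmically on $K$, apart from one term that we show cannot be dropped.

# 3. Design-based analysis of many subgroups

Consider $n$ persons with fixed potential outcomes $Y_i(1),Y_i(0)$, individual effects $\Delta_i=Y_i(1)-Y_i(0)$, and fixed $1\times V$ covariate vectors $\mathbf x_i$. The indicators $G_{ik}$ partition the sample into $K$ subgroups of sizes $n_k$. We write $i\in k$ if $G_{ik}=1$, and $k(i)$ for the subgroup of person $i$. The subgroup ATE is $\tau_k=n_k^{-1}\sum_{i\in k}\Delta_i$.

Let $T_i$ be the treatment indicator, $p$ the assignment rate, and $q=1-p$. We keep the two design conditions of [5]:

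*(C1) SUTVA.* The observed outcome is $y_i=T_iY_i(1)+(1-T_i)Y_i(0)$.

*(C2) Complete randomization.* All assignments with $\sum_iT_i=np$ are equally likely.

## 3.1. ATE estimators

Let $\hat\tau_k^x$ be the ordinary least squares (OLS) estimator of $\tau_k$ in the working model of [5],

$$y_i=\sum_{k=1}^K\tau_kG_{ik}(T_i-p)+\sum_{k=1}^K\alpha_kG_{ik}+\tilde{\mathbf x}_i\boldsymbol\beta+e_i, \tag{1}$$

where $\tilde{\mathbf x}_i$ is $\mathbf x_i$ minus its subgroup mean. If the solution is not unique, any solution may be used.

Let $H$ be the $n\times n$ projection onto the span of the subgroup indicators and covariates. It does not depend on the assignments. Write $h_i=H_{ii}$ for the leverages, $h=\max_ih_i$, $\bar h_k=n_k^{-1}\sum_{i\in k}h_i$, and $\Lambda_k=1-\bar h_k$. The estimators will center on the leverage-weighted effects

$$\tau_k^*=\frac{\sum_{i\in k}(1-h_i)\Delta_i}{\sum_{i\in k}(1-h_i)}. \tag{2}$$

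## 3.2. CLT result and extensions

We first define the covariance matrix. Let $a=(I-H)\{pY(1)+qY(0)\}$ be the vector of population residuals. With $\kappa=(q-p)/\sqrt{pq}$, put

$$d_i=\sqrt{pq}\,(\Delta_i-\tau^*_{k(i)}),\qquad c_i=a_i+\kappa(1-h_i)d_i,$$

$$\Sigma_{kl}=\frac{1\{k=l\}}{n_k}\sum_{i\in k}\Big(c_i^2+\sum_{j\ne i}H_{ij}^2d_j^2\Big)+\frac1{\sqrt{n_kn_l}}\sum_{i\in k}\ \sum_{j\in l,\,j\ne i}H_{ij}^2d_id_j. \tag{3}$$

Next, we define the terms in the error bound. Subgroup sizes enter through $m=\min_kn_k$ and $\omega=(\max_kn_k/m)^{1/2}$. Outcome tails enter through $B=\max_i\max(1,|a_i|,|d_i|)$ and $b=B/\sqrt m$. With $I_k=\mathrm{diag}(G_{1k},\dots,G_{nk})$ and $\|\cdot\|$ the operator norm, the covariates enter through

$$\eta=\max_k\frac1{n_k}\sum_{i\in k}\sum_{j=1}^nH_{ij}^2(1+d_j^2),\qquad \rho=h+\eta,\qquad \lambda=\max_k\|I_kH(I-I_k)\|^2.$$

Finally, let $L=1+\log K+|\log b|$, $\nu=\sqrt{\lambda K}/m$, and

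$$\delta=\omega bL+(\omega b\sqrt\rho+\nu)L^{5/2}. \tag{4}$$

A rectangle is a product of $K$ intervals, possibly unbounded. Our main result is proved in Supplement A.

**Theorem 1.** Assume (*C1*), (*C2*), and the following for some constant $C_0$ and all $k$:

(*C3*) $p$, $q$, and $1-\bar h_k$ are at least $1/C_0$.

(*C4*) $n_k^{-1}\sum_{i\in k}(a_i^2+d_i^2)\le C_0$, $\ \eta\le C_0$, and $n_k^{-1}\sum_{i\in k}c_i^2\ge1/C_0$.

Let $\Theta_k=\Lambda_k\sqrt{n_kpq}\,(\hat\tau_k^x-\tau_k^*)$. There are positive constants $\delta_0$ and $C$, depending only on $C_0$, with the following properties. If $\delta\le\delta_0$, there is a vector $Z\sim N(0,\Sigma)$, defined jointly with the assignments, such that

$$\Pr\Big(\max_{k\le K}|\Theta_k-Z_k|>C\delta\Big)\le Ce^{-L}. \tag{5}$$

Further, for any value of $\delta$,

$$\sup_{\text{rectangles }\mathcal R}\big|\Pr(\Theta\in\mathcal R)-\Pr\{N(0,\Sigma)\in\mathcal R\}\big|\le C\delta\sqrt{\log2K}. \tag{6}$$

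*Remark 1.* The constants do not depend on $n$, $K$, or $V$. Because $\sum_jH_{ij}^2=h_i$, we have $\max_k\bar h_k\le\eta\le2B^2\max_k\bar h_k$. Thus the upper bounds in (*C4*) are automatic when $B$ is bounded. Condition (*C3*) restricts only average leverage and permits $V$ proportional to $n$.

*Remark 2.* The term $\lambda$ measures how strongly the common slopes link one subgroup to the rest. It is zero if every slope is subgroup-specific. In general, $\lambda\le\min(1/4,\lambda^+)$, where

$$\lambda^+=\max_k\ \sup_{\boldsymbol\gamma}\frac{\sum_{i\in k}(\tilde{\mathbf x}_i\boldsymbol\gamma)^2}{\sum_{i=1}^n(\tilde{\mathbf x}_i\boldsymbol\gamma)^2}$$

is the largest share of covariate variation located in one subgroup (with $0/0=0$). If subgroup sizes and subgroup covariate covariance matrices are comparable, then $\lambda^+=O(1/K)$.

**Corollary 1.** Suppose that $n\to\infty$, that (*C1*)-(*C4*) hold with $C_0$ fixed, and that $B$ and $\omega$ are bounded. Then the bound in (6) tends to zero in each of these cases:

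(a) $K=o(n^{2/3}/\log^2n)$, with no further condition on the covariates.

(b) $K=o(n/\log^3n)$, $\lambda^+=O\{(m+V)/n\}$, and $V=o(m^3/\log^6n)$.

In case (b), any $V=O(m)$ meets the last condition.

We next show when the standardization in [5] remains correct. The variance in equation (8) of [5] can be written as

$$v_k=\frac{n}{(n-1)n_k^2pq}\sum_{i\in k}\{a_i+(q-p)(\Delta_i-\tau_k)\}^2. \tag{7}$$

Let $\mu=\max_k\sqrt{n_k}\,|\tau_k^*-\tau_k|$.

**Corollary 2.** Suppose that (*C1*)-(*C4*) hold with $C_0$ fixed, $\delta\sqrt{\log2K}\to0$, and $\eta\log^2(2K)\to0$. Then the law of $\{(\hat\tau_k^x-\tau_k^*)/\sqrt{v_k}\}_{k\le K}$ approaches $N(0,I_K)$ uniformly over rectangles. We may replace $\tau_k^*$ by $\tau_k$ if $\mu\sqrt{\log2K}\to0$. For fixed $K$, this last condition is also necessary.

*Remark 3.* Corollary 2 contains Theorem 1 and Corollary 1 of [5], read with the positive limit for $nv_k$ that the proof there uses. The covariate conditions in (*C7*) and (*C8*) of [5] are not needed. Supplement B gives the details.

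*Remark 4.* From (2),

$$\tau_k-\tau_k^*=\frac{\sum_{i\in k}h_id_i}{n_k\sqrt{pq}}=\frac{\sum_{i\in k}(h_i-\bar h_k)(\Delta_i-\tau_k)}{n_k\Lambda_k}. \tag{8}$$

The second form gives $\mu\le C\max_k\{\sum_{i\in k}(h_i-\bar h_k)^2\}^{1/2}$, and this maximum can be computed from baseline data.

The first form gives a simple range for $V$. In the setting of Corollary 1, suppose that $\max_k\bar h_k=O\{(V+K)/n\}$. Then Corollary 2 holds with the ordinary ATEs whenever $V=o(\sqrt{nK/\log2K})$. For example, it covers $\sqrt n$ subgroups of size $\sqrt n$ with $n^{0.7}$ covariates.

*Remark 5.* When $V$ is proportional to $n$, both (7) and asymptotic independence can fail. Take $m$ sibling pairs, with one sibling in each of two subgroups, family indicators as covariates, and $p=1/2$. Let $a_i=\pm1$ be opposite within pairs, and let $\Delta_i=\pm2$ be equal within pairs, each with subgroup mean zero. Then

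$$H_{ij}=\tfrac12\,1\{\text{same family}\}+\tfrac1m\,1\{\text{same subgroup}\}-\tfrac1{2m}.$$

Hence $\tau_k^*=\tau_k$, $\Lambda_k\to1/2$, $\Sigma_{kk}\to5/4$, and $\Sigma_{12}\to1/4$. By Theorem 1, each estimator has asymptotic variance $5v_k$, and their asymptotic correlation is $1/5$.

## 3.3. Variance estimation

Let $\hat e_i$ be the OLS residuals from (1), and define

$$\hat v_k=\frac{\sum_{i\in k}(T_i-p)^2\hat e_i^2}{\{n_kpq(1-\bar h_k)\}^2}. \tag{9}$$

**Theorem 2.** Assume (*C1*)-(*C4*) and $h\le1/2$. For $0<\alpha<1$, let $z$ be the upper $\alpha/(2K)$ quantile of the standard normal distribution. Then

$$\Pr\big(|\hat\tau_k^x-\tau_k^*|\le z\sqrt{\hat v_k}\ \text{ for all }k\big)\ge1-\alpha-C_\alpha\delta\sqrt{\log2K},$$

where $C_\alpha$ depends only on $C_0$ and $\alpha$. The same holds for $\tau_k$ with $\delta+\mu$ in place of $\delta$. If $h>1/2$, both statements hold with $2\hat v_k$ in place of $\hat v_k$.

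Estimating the variances therefore does not narrow the ranges in Corollary 1. The proof is in Supplement C.

# 4. Limits on the number of subgroups

The next result, proved in Supplement D, shows that the exponent in Corollary 1(a) and the order of $K$ in Corollary 1(b) are sharp. In both examples (*C1*)-(*C4*) hold, $B$ and $\omega$ are bounded, $h\to0$, and the treatment has no effect on anyone.

**Theorem 3.**

(a) For each $\gamma>0$, there are populations with one covariate and $K\le3\gamma^{1/3}n^{2/3}$ for which $\Sigma_{11}=1$ but $\Theta_1\xrightarrow{d}N(0,1+\gamma)$.

(b) Let $n=Km$, where $m\to\infty$ through multiples of 3 and $m=O(\log^3n)$. There are populations with no covariates and $K$ subgroups of size $m$ for which the left side of (6) stays bounded away from zero.

The two failures have different causes. In (a), fitting many subgroup parameters biases the common slope by order $1/m$, an incidental parameters effect [25]. This distorts the estimate for a subgroup that holds much of the covariate variation, and it is the reason for the term $\nu$ in (4). In (b), the largest estimate lies far enough in the tail for skewness to matter, as in [18].

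# 5. Conclusions

The pooled OLS subgroup estimator has a joint design-based normal approximation when both the number of subgroups and the number of covariates are large. The permitted number of subgroups is $n^{2/3}$, up to logarithms, for unrestricted covariates. It is $o(n/\log^3n)$ when a moderate number of covariates are spread evenly.

The results have several limits. We do not claim that the factor $\omega$, the power $L^{5/2}$, or the condition on $V$ in Corollary 1(b) is optimal. Inference for $\tau_k$, as opposed to $\tau_k^*$, requires the difference in (8) to be small. Blocked and clustered designs and treatment-by-covariate interactions are not covered.

# Supplementary Materials

## A. Proof of Theorem 1

We first collect moment inequalities and write out the OLS normal equations. We then couple the right side of these equations, the score, with a Gaussian vector. Finally, we solve the equations.

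Throughout, $C$ depends only on $C_0$ and may change between occurrences. The Euclidean, Frobenius, and maximum norms are $|\cdot|$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$, and $\mathbf e_k$ is a coordinate vector. We assume $\delta\le\delta_0\le1$, since (6) is otherwise trivial. Then $K$, $\omega$, and $1/b$ are at most $e^L$. Also, $1/m\le h\le\rho\le C$.

Put $\ell=1+\sqrt{\rho L}\le C\sqrt L$, and let $r$ be the smallest even integer that is at least $12L$. "With high probability" (w.h.p.) means outside an event of probability at most $Ce^{-10L}$.

### A.1. Moment inequalities

Let $\xi_i=(T_i-p)/\sqrt{pq}$. Then $|\xi_i|\le C$ and $\xi_i^2=1+\kappa\xi_i$, and under (*C2*), $\sum_i\xi_i=0$.

Let $E_*$ denote expectation when the $T_i$ are instead independent Bernoulli($p$), and put $\|f\|_*=(E_*|f|^2)^{1/2}$. Every function on $\{0,1\}^n$ is a multilinear polynomial in $\xi$, and the monomials are orthonormal under $E_*$. Write $f=f^{(j)}+\xi_j\partial_jf$, where $f^{(j)}$ and $\partial_jf$ do not involve $\xi_j$.

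**Lemma A1.**

(a) If $f\ge0$ on $\{0,1\}^n$ has degree at most $s$, then $Ef\le C4^sE_*f$.

(b) If $f$ is vector-valued of degree at most $s\le4$ and $j\ge2$ is even, then $(E|f|^j)^{1/j}$ and $(E_*|f|^j)^{1/j}$ are at most $Cj^{s/2}\|f\|_*$. Hence, w.h.p., $|f|\le CL^{s/2}\|f\|_*$ simultaneously for any given list of at most $CK$ such polynomials.

*Proof.* (a) The function $F(x)=E_*(f\mid\sum_iT_i=x)$ is a polynomial of degree at most $s$, is nonnegative on $\{0,\dots,n\}$, and satisfies $F(np)=Ef$. By Stirling's formula, each integer in $[np,np+q\sqrt n]$ has binomial probability at least $1/(C\sqrt n)$. So the sum of $F$ over these integers is at most $C\sqrt nE_*f$.

Let $w_0=\lfloor q\sqrt n/(s+1)\rfloor$. If $w_0=0$, then $\sqrt n\le C(s+1)$ and we are done. Otherwise, since differences of $F$ of order $s+1$ vanish,

$$F(np)\le\sum_{j=1}^{s+1}\binom{s+1}{j}F(np+jw),\qquad w=1,\dots,w_0.$$

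Averaging over $w$ gives $F(np)\le C2^s(\sqrt n/w_0)E_*f\le C4^sE_*f$.

(b) For scalar $f$ under $E_*$, this is the hypercontractive inequality [26, Theorem 10.21]. Minkowski's inequality in $L^{j/2}$ extends it to vectors. Applying (a) to $|f|^j$ gives the bound under $E$. The last claim follows from Markov's inequality with $j=r$ and a union bound. ∎

**Lemma A2.** For polynomials of degree at most 4 and a fixed square matrix $R$:

(a) $\|fg\|_*\le C\|f\|_*\|g\|_*$ when $f$ is scalar.

(b) $\|\xi'R\xi-\mathrm{tr}R\|_*\le C\|R\|_F$.

(c) $\|\sum_j\xi_jf_j\|_*\le C(\sum_j\|f_j\|_*^2)^{1/2}+\|\sum_j\partial_jf_j\|_*$.

*Proof.* Part (a) follows from Cauchy-Schwarz and Lemma A1(b). Part (b) follows from orthonormality and $\xi_i^2=1+\kappa\xi_i$.

For (c), write $\xi_jf_j=\xi_jg_j+\partial_jf_j$, where $g_j=f_j^{(j)}+\kappa\partial_jf_j$ does not involve $\xi_j$ and $\|g_j\|_*\le C\|f_j\|_*$. A given monomial occurs in $\xi_jg_j$ for at most five values of $j$. Hence $\|\sum_j\xi_jg_j\|_*^2\le5\sum_j\|g_j\|_*^2$. ∎

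### A.2. The normal equations

Let $M=I-H$, let $W$ be the $n\times K$ matrix with columns $w_k=I_k\xi/\sqrt{n_k}$, and let $\theta_k=\sqrt{n_kpq}(\hat\tau_k^x-\tau_k^*)$. Note that

$$y_i=pY_i(1)+qY_i(0)+\xi_id_i+(T_i-p)\tau^*_{k(i)}.$$

Partialling out the subgroup indicators and covariates therefore gives

$$W'MW\theta=S,\qquad S=W'e^0,\qquad e^0=a+M(\xi_id_i)_{i\le n},\qquad \hat e=e^0-MW\theta. \tag{A.1}$$

Define $\tilde c_i=c_i/\sqrt{n_{k(i)}}$ and $\tilde d_i=(1-h_i)d_i/\sqrt{n_{k(i)}}$. Both sum to zero in each subgroup, by (2) and the definition of $a$. Let $A_{ij}=-H_{ij}d_j/\sqrt{n_{k(i)}}$ for $j\ne i$, let $A_{ii}=0$, and put $u=\tilde c+A\xi$. Then $u_i$ does not involve $\xi_i$, and

$$\frac{\xi_ie_i^0}{\sqrt{n_{k(i)}}}=\xi_iu_i+\tilde d_i,\qquad S_k=\sum_{i\in k}\xi_iu_i. \tag{A.2}$$

Since $\|H-\mathrm{diag}(h_i)\|\le1$ and $\sum_jH_{ij}^2=h_i$, we have

$$\begin{gathered}|\tilde c_i|+|\tilde d_i|\le Cb,\qquad |I_k\tilde c|\le C,\qquad \|A\|\le b,\qquad |A_{i\cdot}|,\,|A_{\cdot i}|\le b\sqrt\rho,\\ \|I_kA\|_F^2\le\eta\le\rho,\qquad \|AI_k\|_F^2\le C\omega^2\rho.\end{gathered} \tag{A.3}$$

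Orthonormality gives $E_*S=0$ and $E_*SS'=\Sigma$. The linear and quadratic parts of $S$ are orthogonal, so

$$\Sigma=\mathrm{diag}(|I_k\tilde c|^2)+\Sigma^{(2)},\qquad \Sigma^{(2)}\succeq0,\qquad \Sigma^{(2)}_{kk}\le2\|I_kA\|_F^2. \tag{A.4}$$

In particular, $\Sigma\succeq I/C_0$ and $\|S_k\|_*\le C$. We write $\Sigma_k$ for column $k$ of $\Sigma$.

### A.3. Gaussian coupling for the score

#### A.3.1. Swapping two assignments

Let $J_i=\partial_iS=u_i\mathbf e_{k(i)}+Q_i$, where $(Q_i)_l=\sum_{s\in l}\xi_sA_{si}$. Swapping $\xi_i$ and $\xi_j$ changes $S$ by

$$D_{ij}=-(\xi_i-\xi_j)(J_i-J_j)-(\xi_i-\xi_j)^2(A_{ij}\mathbf e_{k(i)}+A_{ji}\mathbf e_{k(j)}).$$

Put $f_{ij}=(\xi_i-\xi_j)(u_i-A_{ij}\xi_j)/n$. The second factor involves neither $\xi_i$ nor $\xi_j$, so both $f_{ij}$ and $D_{ij}$ change sign under the swap.

Let $\sum^k$ denote summation over $i\in k$ and $1\le j\le n$. Because $\sum_j\xi_j=0$,

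$${\sum}^kf_{ij}=S_k+R_k,\qquad |R_k|=\frac1n\Big|{\sum}^kA_{ij}(\xi_i\xi_j-\xi_j^2)\Big|\le C\|A\|\le Cb. \tag{A.5}$$

Define $\Gamma_k=-\frac12\sum^kf_{ij}D_{ij}$ and $\Xi_k=\sum^k|f_{ij}||D_{ij}|$.

**Lemma A3.** We have $E\Xi_k^2\le C\omega^2$. Further, w.h.p., for all $i,j,k$,

$$|D_{ij}|\le Cb\ell,\qquad \Xi_k\le C\omega\ell^2,\qquad |\Gamma_k-\Sigma_k|\le C\omega b(\sqrt L+\sqrt\rho L^2). \tag{A.6}$$

*Proof. First bound.* The vector $\tilde Q_i=((A\xi)_i,Q_i)$ has degree one. By (A.3), $\|\tilde Q_i\|_*^2=|A_{i\cdot}|^2+|A_{\cdot i}|^2\le2b^2\rho$ and $\sum_i\|\tilde Q_i\|_*^2\le2K\rho$. Lemma A1 gives

$$\sum_iE|\tilde Q_i|^r\le(Cb\sqrt{\rho r})^r\,K/b^2.$$

Since $(K/b^2)^{1/r}\le C$, Markov's inequality yields $\max_i|\tilde Q_i|\le Cb\sqrt{\rho L}$ w.h.p. Hence all of $|u_i|$, $|J_i|$, and $|D_{ij}|$ are at most $Cb\ell$.

*Second bound.* By Cauchy-Schwarz, (A.3), and $Kn_k/n\le\omega^2$,

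$$\Xi_k\le C(1+|I_kA\xi|)\Big\{\omega+\Big(\sum_{i\in k}|\tilde Q_i|^2+\frac{n_k}n\sum_j|\tilde Q_j|^2\Big)^{1/2}\Big\}.$$

The two random terms are Euclidean norms of degree-one polynomials, whose $\|\cdot\|_*$ norms are at most $\sqrt\rho$ and $C\omega\sqrt\rho$. Lemma A1 gives both claims about $\Xi_k$.

*Third bound.* On the event from the first step, $\Gamma_k$ differs from $(2n)^{-1}\sum^k(\xi_i-\xi_j)^2u_i(J_i-J_j)$ by at most

$$\frac{Cb\ell}n{\sum}^k(|A_{ij}|+|A_{ji}|)\le Cb\ell(\|I_kA\|_F+\|AI_k\|_F)\le C\omega b\sqrt L.$$

Using $(\xi_i-\xi_j)^2=2+\kappa\xi_i+\kappa\xi_j-2\xi_i\xi_j$ and $\sum_j\xi_j=0$, the main term equals $U_k-U_k^-$, where

$$U_k=\sum_{i\in k}(1+\kappa\xi_i/2)u_iJ_i,\qquad U_k^-=\frac1{2n}{\sum}^k(2+\kappa\xi_i+\kappa\xi_j-2\xi_i\xi_j)u_iJ_j.$$

Consider $U_k^-$. It is $n^{-1}$ times a combination, with bounded coefficients, of products of $\sum_{i\in k}u_i$ or $S_k$ with $\sum_jJ_j$ or $\sum_j\xi_jJ_j$. We bound the factors other than $S_k$ in turn:

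- Since $H$ fixes the subgroup indicators, $\sum_{i\in k}A_{ij}=-G_{jk}\tilde d_j$. So $\|\sum_{i\in k}u_i\|_*\le C$.
- We have $(\sum_jJ_j)_l=\sum_{j\in l}u_j+\xi'I_lA\mathbf1$ and $|A\mathbf1|^2\le|d|^2/m$. So $\|\sum_jJ_j\|_*^2\le Cn/m$.
- The vector $\sum_j\xi_jJ_j$ is the linear part of $S$ plus twice its quadratic part. So its squared norm is at most $CK\le Cn/m$.

By Lemma A2(a), $\|U_k^-\|_*\le C/\sqrt{nm}\le C/m\le Cb\sqrt\rho$. Its degree is at most four.

Now consider $U_k$. Neither $u_i$ nor $J_i$ involves $\xi_i$, so $E_*U_k=\sum_{i\in k}E_*u_iJ_i=E_*S_kS=\Sigma_k$. For $i\in k$, write

$$u_iJ_i=\tilde c_i^2\mathbf e_k+\varphi_i,\qquad \varphi_i=(A\xi)_i(\tilde c_i+u_i)\mathbf e_k+u_iQ_i.$$

Then $\|\varphi_i\|_*\le Cb\sqrt\rho\,\|u_i\|_*$ and $\partial_i\varphi_i=0$. Lemma A2(c) gives $\|\sum_{i\in k}\xi_i\varphi_i\|_*\le Cb\sqrt\rho$. Also, $\sum_{i\in k}\xi_i\tilde c_i^2$ has degree one and norm at most $Cb$. The remaining random term is

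$$\sum_{i\in k}\varphi_i=(2\tilde c'I_kA\xi+\xi'A'I_kA\xi)\,\mathbf e_k+\big(\xi'I_lAI_k\tilde c+\xi'I_lAI_kA\xi\big)_{l\le K}.$$

Its linear forms have norm at most $C\|A\||I_k\tilde c|\le Cb$. By Lemma A2(b), its centered quadratic forms have norm at most $C(\|A'I_kA\|_F+\|AI_kA\|_F)\le Cb\sqrt\rho$.

Thus $U_k-U_k^--\Sigma_k$ is the sum of a degree-one polynomial of norm at most $Cb$ and a polynomial of degree at most four and norm at most $Cb\sqrt\rho$. Lemma A1 completes the proof. ∎

#### A.3.2. Constructing the coupling

**Lemma A4.** There is $Z\sim N(0,\Sigma)$, defined jointly with the assignments, such that $\Pr(\|S-Z\|_\infty>C\delta)\le Ce^{-L}$.

*Proof. Step 1: the flow.* Let $g\sim N(0,I_K)$ be independent of $\xi$, and put $Z^0=\Sigma^{1/2}g$ and $X_t=S\cos t+Z^0\sin t$. Write $\sigma=\tan t$, and define $t_0$ by $\tan t_0=\sigma_0=\omega b\ell^2\sqrt L$. Note that $\sigma_0\sqrt L\le C\delta$ and $\sigma_0\ell\le C\delta$. For $t_0\le t\le\pi/2$, let

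$$\mathbf v_t(x)=E(Z^0\cos t-S\sin t\mid X_t=x)=x\cot t-E(S\mid X_t=x)/\sin t.$$

Since $S$ takes finitely many values, $\mathbf v_t$ is smooth and uniformly Lipschitz in $x$ on this interval. For smooth compactly supported $F$, we have $\frac d{dt}EF(X_t)=E\{\nabla F(X_t)'\mathbf v_t(X_t)\}$.

A family of laws that solves this continuity equation with a Lipschitz field is transported by the flow of that field [27, Proposition 8.1.8]. That is, the solution of $\dot x_t=\mathbf v_t(x_t)$ with $x_{t_0}=X_{t_0}$ has the law of $X_t$ at each $t$. Set $Z=x_{\pi/2}\sim N(0,\Sigma)$.

*Step 2: an exact formula for the field.* Let $\phi$ be the density of $g$, and define $\psi$ and $\chi$ by

$$\psi(\alpha,g)=\frac{2\phi(g-\alpha/2)-\frac12\phi(g)-\frac12\phi(g-\alpha)}{\phi(g)}=1+\frac{\alpha'g}2+\chi(\alpha,g).$$

The generating function of the Hermite polynomials $\mathrm{He}_j$ gives, for $\alpha\ne0$,

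$$\chi(\alpha,g)=\sum_{j\ge3}\big(2^{1-j}-\tfrac12\big)\frac{|\alpha|^j}{j!}\mathrm{He}_j(\alpha'g/|\alpha|),$$

because the coefficient for $j=2$ vanishes. Gaussian hypercontractivity gives $\|\mathrm{He}_j\|_{L^r}\le r^{j/2}\sqrt{j!}$. Also, $\int|\phi(x-\alpha)-\phi(x)|dx\le|\alpha|$. Therefore,

$$\|\chi\|_{L^r}\le C(\sqrt r|\alpha|)^3\ \text{ if }\sqrt r|\alpha|\le C,\qquad E|\chi|\le C|\alpha|\ \text{ for all }\alpha. \tag{A.7}$$

Fix $t<\pi/2$ and put $\alpha_{ij}=\Sigma^{-1/2}D_{ij}/\sigma$. Given $X_t$, the probability of an assignment is proportional to $\phi(g)$, where $g=\Sigma^{-1/2}(X_t/\cos t-S)/\sigma$.

With $X_t$ held fixed, swapping $\xi_i$ and $\xi_j$ sends $(\alpha_{ij},g)$ to $(-\alpha_{ij},g-\alpha_{ij})$. This preserves $\phi(g)\psi(\alpha_{ij},g)$ and reverses the sign of $f_{ij}$. Hence $E\{f_{ij}\psi(\alpha_{ij},g)\mid X_t\}=0$.

Sum this identity using (A.5), and note that $Z_k^0=\Sigma_k'\Sigma^{-1/2}g$. We obtain $\mathbf v_t(X_t)=E(\mathcal V_t\mid X_t)$, where

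$$\mathcal V_{tk}=\cos t\,\Big\{(\Sigma_k-\Gamma_k)'\Sigma^{-1/2}g+\sigma R_k+\sigma{\sum}^kf_{ij}\chi(\alpha_{ij},g)\Big\}.$$

*Step 3: the size of the field.* Let $\mathcal E$ be the event (A.6), which depends only on $\xi$. On $\mathcal E$, we have $\sqrt r|\alpha_{ij}|\le C$. By (A.5)-(A.7) and $\sigma\cos t\le1$, the $L^r$ norm of $\mathcal V_{tk}$ given $\xi$ is then at most

$$C\sqrt L\,|\Gamma_k-\Sigma_k|+Cb+CL^{3/2}(b\ell)^2\Xi_k/\sigma^2\le\epsilon_t/e,$$

where $\epsilon_t=C_1(\delta+\sqrt L\sigma_0^2/\sigma^2)$ and $C_1\ge1$ is a large enough constant.

For every assignment, $E(|\mathcal V_{tk}|\mid\xi)\le C(\sqrt K+\Xi_k)$. This uses $|\Sigma_k|\le C\sqrt K$, $|\Gamma_k|\le\Xi_k$, and the second bound in (A.7). We apply $(y-\epsilon)_+\le y^r/\epsilon^{r-1}$ on $\mathcal E$ and Cauchy-Schwarz off $\mathcal E$ to get

$$E(\|\mathcal V_t\|_\infty-\epsilon_t)_+\le Ke^{-r}\epsilon_t+CK(\sqrt K+\omega)e^{-5L}\le Ce^{-L}\epsilon_t,$$

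since $\epsilon_t\ge b\ge e^{-L}$. By Jensen's inequality, the same bound holds for $\mathbf v_t(X_t)$, and hence for $\mathbf v_t(x_t)$.

*Step 4: integration.* Because $dt\le d\sigma$, we have $\bar\epsilon=\int_{t_0}^{\pi/2}\epsilon_t\,dt\le C(\delta+\sqrt L\sigma_0)\le C\delta$. Step 3 gives $E(\|Z-X_{t_0}\|_\infty-\bar\epsilon)_+\le Ce^{-L}\bar\epsilon$. Thus $\Pr(\|Z-X_{t_0}\|_\infty>2\bar\epsilon)\le Ce^{-L}$.

Finally, w.h.p., $\|Z^0\|_\infty\le C\sqrt L$ and $\|S\|_\infty\le C\ell\sqrt L$. The latter follows from Lemma A1 applied to the linear and quadratic parts of $S_k$. So $\|X_{t_0}-S\|_\infty\le\sigma_0\|Z^0\|_\infty+\sigma_0^2\|S\|_\infty\le C\delta$. ∎

### A.4. From the score to the OLS estimator

Let $N=H-\sum_kI_kHI_k$. Then $\|N\|\le1$, $\|I_kN\|^2\le\lambda$, and $\|I_kN\|_F^2\le n_k\min(h,\lambda)$. We can write $W'MW=\hat\Lambda-F$, where $\hat\Lambda=\mathrm{diag}(w_k'Mw_k)$ and $F=W'NW$ has zero diagonal.

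Put $\Lambda=\mathrm{diag}(\Lambda_k)$, $\theta^0=\Lambda^{-1}S$, and $\Upsilon^k=I_kNW\theta^0$. Treating matrices as vectors, orthonormality gives

$$\|I_kNW\|_*^2\le n_k\min(h,\lambda)/m,\qquad \|F_{k\cdot}\|_*^2\le\lambda/m. \tag{A.8}$$

**Lemma A5.**

(a) W.h.p., $\|\hat\Lambda-\Lambda\|+\|F\|\le C\ell\sqrt{L/m}$.

(b) Both $\|\Upsilon^k\|_*/\sqrt{n_k}$ and $\|(F\theta^0)_k\|_*$ are at most $C(\omega b\sqrt\rho+\nu)$.

*Proof.* (a) We have

$$\hat\Lambda_k-\Lambda_k=\frac\kappa{n_k}\sum_{i\in k}(1-h_i)\xi_i-\frac1{n_k}\sum_{i,j\in k,\,i\ne j}H_{ij}\xi_i\xi_j.$$

The two terms have norms at most $C/\sqrt m$ and $C\sqrt{h/m}$, so Lemma A1 bounds $\hat\Lambda-\Lambda$.

For $F$, we work first under $E_*$ with the Schatten norm $\|\cdot\|_{(r)}$. The noncommutative Khintchine inequality [28], with symmetrization, states that for fixed $K\times K$ matrices $P_i$,

$$E_*\Big\|\sum_i\xi_iP_i\Big\|_{(r)}^r\le K(Crs^2)^{r/2},\qquad s^2=\max\Big(\Big\|\sum_iP_iP_i'\Big\|,\Big\|\sum_iP_i'P_i\Big\|\Big).$$

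Let $\Pi$ be the coordinate projection onto a set of subgroups. Since $F$ has zero diagonal, it equals four times the average of $\Pi F(I-\Pi)$ over all such sets.

Fix $\Pi$ and condition on the assignments outside its subgroups, which fixes $O=NW(I-\Pi)$. Then $\Pi F(I-\Pi)=\sum_i\xi_iP_i$, where the sum is over members of the selected subgroups and $P_i=\mathbf e_{k(i)}O_{i\cdot}/\sqrt{n_{k(i)}}$. Since $\|W\|\le C$,

$$s^2\le\max_k\|I_kNW\|_F^2/n_k+C/m.$$

By (A.8), Lemma A1(b), and convexity of the norm, $E_*\mathrm{tr}F^r\le K^2\{C\sqrt{r/m}\,(1+\sqrt{rh})\}^r$. The polynomial $\mathrm{tr}F^r$ is nonnegative and has degree at most $2r$. Lemma A1(a) and Markov's inequality finish part (a).

(b) Write $\Upsilon^k=\sum_j\xi_jf_j$ with $f_j=I_kN\mathbf e_j\,\theta^0_{k(j)}/\sqrt{n_{k(j)}}$. Then $\sum_j\|f_j\|_*^2\le Cn_kh/m$. Also, $\sum_j\partial_jf_j=I_kN\zeta$, where $\zeta_j=\partial_j\theta^0_{k(j)}/\sqrt{n_{k(j)}}$.

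Each $\theta_l^0$ has degree at most two, so $\sum_j\|\partial_j\theta^0_l\|_*^2\le2\|\theta_l^0\|_*^2\le C$. Thus $\|\zeta\|_*^2\le CK/m$, and Lemma A2(c) gives

$$\|\Upsilon^k\|_*/\sqrt{n_k}\le C(\sqrt{h/m}+\nu).$$

Next, $(F\theta^0)_k=n_k^{-1/2}\sum_{i\in k}\xi_i\Upsilon_i^k$, where $\Upsilon_i^k=\sum_{l\ne k}(Nw_l)_iS_l/\Lambda_l$. For $i\in k$ and $l\ne k$, the factor $(Nw_l)_i$ does not involve $\xi_i$, and $\partial_iS_l=-d_i(Nw_l)_i$. Therefore,

$$\partial_i\Upsilon_i^k=-d_i\sum_{l\ne k}(Nw_l)_i^2/\Lambda_l,\qquad \|\partial_i\Upsilon_i^k\|_*\le C|d_i|h/m,$$

by Lemma A2(a). A second use of Lemma A2(c) gives

$$\|(F\theta^0)_k\|_*\le C(\sqrt{h/m}+\nu+h\sqrt{n_k}/m)\le C(\omega b\sqrt\rho+\nu).\quad∎$$

*Proof of Theorem 1.* All of the following statements hold outside an event of probability at most $Ce^{-L}$. By Lemma A4 and Gaussian tails, $\|\theta^0\|_\infty\le C\sqrt L$. Since $\ell\sqrt{L/m}\le C\delta$, Lemma A5(a) shows that for small $\delta_0$, both $\hat\Lambda$ and $\hat\Lambda-F$ have inverses of norm at most $C$.

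By (A.1), the difference $x=\theta-\theta^0$ satisfies

$$(\hat\Lambda-F)x=x^0,\qquad x^0=(\Lambda-\hat\Lambda+F)\theta^0.$$

The polynomial $(F\theta^0)_k$ has degree at most four, so Lemmas A1 and A5 give

$$\|x^0\|_\infty\le\frac{C\ell L}{\sqrt m}+CL^2(\omega b\sqrt\rho+\nu)\le C\delta,\qquad |x|\le C|x^0|\le C\ell L\sqrt{K/m}. \tag{A.9}$$

By (A.8) and Lemma A1, $|F_{k\cdot}|\le CL\sqrt{\lambda/m}$. Since $\hat\Lambda x=x^0+Fx$,

$$\|x\|_\infty\le C\|x^0\|_\infty+C\max_k|F_{k\cdot}||x|\le C\delta+C\ell L^2\nu\le C\delta.$$

Because $\Theta=\Lambda\theta=S+\Lambda x$, Lemma A4 proves (5).

For (6), we use Nazarov's inequality [16, Lemma A.1], applied to $(Z,-Z)$. For a Gaussian vector with variances at least $1/C_0$, moving each face of a rectangle by at most $\epsilon$ changes its probability by at most $C\epsilon\sqrt{\log2K}$. Combining this with (5) and $e^{-L}\le\delta$ proves (6). ∎

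## B. Details for the corollaries and remarks

*Remark 2.* Let $H^x$ be the projection onto the centered covariates. Then $I_kN=I_kH^x(I-I_k)$ and $\lambda^+=\max_k\|I_kH^x\|^2$. Hence $\lambda\le\lambda^+$ and $h\le1/m+\lambda^+$. Also, $(I_kN)(I_kN)'=I_kHI_k-(I_kHI_k)^2$, which has norm at most $1/4$.

*Proof of Corollary 1.* Here $L=O(\log n)$, $m$ is of order $n/K$, and $\rho=O(h)$. It is enough to show that

$$\frac{\log^3n}m+\Big(\frac hm+\nu^2\Big)\log^6n\to0.$$

In case (a), $1/m=O(n^{-1/3})$ and $\nu^2=O(K^3/n^2)=o(\log^{-6}n)$.

In case (b), $\log^3n=o(m)$ and $\nu^2=O\{(m+V)/m^3\}=o(\log^{-6}n)$. Further, $h/m\le m^{-2}+\lambda^+/m$, and $\lambda^+/m=O(n^{-1/3})$. The last bound follows from $\lambda^+\le1$ if $m>n^{1/3}$, and from $\lambda^+=O(m^3/n)$ otherwise. ∎

*Equation (7).* In our notation, the residuals in [5] are $\varepsilon_i(1)=a_i+q(\Delta_i-\tau_k)$ and $\varepsilon_i(0)=a_i-p(\Delta_i-\tau_k)$. Equation (7) follows from the identity

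$$\frac{\varepsilon_i(1)^2}p+\frac{\varepsilon_i(0)^2}q-\{\varepsilon_i(1)-\varepsilon_i(0)\}^2=\frac{(c_i^0)^2}{pq},\qquad c_i^0=a_i+(q-p)(\Delta_i-\tau_k).$$

*Proof of Corollary 2.* We have $c_i-c_i^0=-\kappa h_id_i+(q-p)(\tau_k-\tau_k^*)$ and $n_k^{-1}\sum_{i\in k}h_i^2d_i^2\le\eta$. By (8),

$$n_k^{-1}\sum_{i\in k}(c_i-c_i^0)^2\le C\eta. \tag{B.1}$$

Since $1/n\le\bar h_k\le\eta$, it follows that $\Lambda_k\sqrt{n_kpq\,v_k}=|I_k\tilde c|\{1+O(\sqrt\eta)\}$ uniformly in $k$.

By (A.4), we can represent $Z_k$ as $|I_k\tilde c|g_k+Z_k^{(2)}$, where $g\sim N(0,I_K)$ and $Z^{(2)}$ is centered Gaussian with variances at most $2\eta$. Thus

$$\max_k\Big|\frac{Z_k}{\Lambda_k\sqrt{n_kpq\,v_k}}-g_k\Big|=O_p(\sqrt{\eta\log2K})=o_p(1/\sqrt{\log2K}).$$

Nazarov's inequality and (6) give the first claim. Changing the center shifts each coordinate by $O(\mu)$, which gives the second. For necessity, a coordinate can converge to $N(0,1)$ under both centerings only if its shift tends to zero. ∎

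*Remark 3.* In [5], $K$ and $V$ are fixed and $n_k$ is of order $n$, so $\bar h_k\le(V+1)/n_k=O(1/n)$. The outcome conditions there give bounded subgroup second moments for $a_i$ and $\Delta_i-\tau_k$, with maxima of order $o(\sqrt n)$. The second form in (8) then gives $\mu\to0$. Hence $B=o(\sqrt n)$ and $\eta\le2B^2\max_k\bar h_k\to0$.

The lower bound in (*C4*) follows from (B.1) and the positive limit of $nv_k$. Finally, $b\to0$, $\nu=O(b)$, and $L=O(|\log b|)$, so $\delta\to0$. Corollary 2 therefore applies.

## C. Proof of Theorem 2

We may assume $\delta\le\delta_0$. Let $\hat s_k^2=n_k^{-1}\sum_{i\in k}\xi_i^2\hat e_i^2=\Lambda_k^2n_kpq\,\hat v_k$, and define $s_k^2$ in the same way with $e^0$ in place of $\hat e$. By (A.2),

$$s_k^2=\sum_{i\in k}\{(1+\kappa\xi_i)u_i^2+2\tilde d_i\xi_iu_i+\tilde d_i^2\},\qquad \bar s_k^2:=E_*s_k^2=|I_k\tilde c|^2+\|I_kA\|_F^2+|I_k\tilde d|^2.$$

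The first sum is handled exactly as $U_k$ in Lemma A3, with $Q_i$ omitted. By (A.3), the second has a linear part of norm at most $Cb$ and a quadratic part of norm at most $Cb\sqrt\rho$. So w.h.p.,

$$\max_k|s_k^2-\bar s_k^2|\le Cb(\sqrt L+\sqrt\rho L^{3/2})\le C\delta/\sqrt L.$$

Next, $I_kMW\theta=I_kMw_k\theta_k-\Upsilon^k-I_kNWx$. By the triangle inequality, Lemmas A1 and A5(b), (A.8), and (A.9),

$$|\hat s_k-s_k|\le\frac{C|I_kMW\theta|}{\sqrt{n_k}}\le C\big\{\sqrt{L/m}+L^{3/2}(\omega b\sqrt\rho+\nu)+L^2\nu\big\}\le C\delta/\sqrt L.$$

Since $\bar s_k^2\ge1/C_0$, we obtain $\max_k|\hat s_k-\bar s_k|\le C\delta/\sqrt L$ outside an event of probability at most $Ce^{-L}$.

Using $2|d_id_j|\le d_i^2+d_j^2$ and $\sum_{j\ne i}H_{ij}^2=h_i(1-h_i)$,

$$n_k(\bar s_k^2-\Sigma_{kk})=\sum_{i\in k}(1-h_i)^2d_i^2-\sum_{i,j\in k,\,i\ne j}H_{ij}^2d_id_j\ge\sum_{i\in k}(1-h_i)(1-2h_i)d_i^2.$$

This is nonnegative when $h\le1/2$. For any $h$, (A.4) gives $\Sigma_{kk}\le2\bar s_k^2$.

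Because $z\le C_\alpha\sqrt L$, outside the exceptional events all intervals cover whenever $|Z_k|\le z\sqrt{\Sigma_{kk}}-C_\alpha\delta$ for all $k$. The Bonferroni and Nazarov inequalities give the stated bound. Replacing $\tau_k^*$ by $\tau_k$ moves each $\Theta_k$ by at most $\mu$. ∎

## D. Proof of Theorem 3

In both examples $Y_i(1)=Y_i(0)=y_i$, so $d=0$ and $\tau_k^*=\tau_k=0$.

### D.1. One covariate

Let $p=1/2$, let $m\to\infty$ through multiples of 4, and put $K_0=\lceil16\gamma m^2\rceil$. There are three types of subgroup:

- Subgroup 1 has size $m$, with $x_i=\sqrt{K_0}\,s_i$. The pair $(s_i,y_i)$ takes each value in $\{\pm1\}^2$ equally often.
- There are $K_0$ subgroups of size $m$, each with $x_i=\pm1$ equally often and $y_i=2x_i$.
- There are $K_0$ subgroups of size $2m$, each with $x_i=\pm1$ equally often and $y_i=-x_i$.

Then $K=2K_0+1$ and $n=m(3K_0+1)$, so $K\le3\gamma^{1/3}n^{2/3}$ for large $m$. Both $x$ and $y$ have subgroup means zero, $x'y=0$, and $x'x=4mK_0$. Hence $a=c=y$, $\Sigma_{11}=1$, and $h\to0$.

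Let $\hat p_l$ be the treated share of subgroup $l$. By Hoeffding's inequality for sampling without replacement [29], all $\hat p_l$ lie within $m^{-1/4}$ of $1/2$ with probability tending to one. We condition on any such shares. The subgroups are then independent completely randomized experiments.

Let $\hat w_l$ be the unit vector proportional to $\{G_{il}(T_i-\hat p_l)\}_{i\le n}$. The OLS slope is

$$\hat\beta=\frac{x'y-\sum_l(\hat w_l'x)(\hat w_l'y)}{x'x-\sum_l(\hat w_l'x)^2}.$$

For $l\ge2$, the variable $(\hat w_l'x)^2$ has mean $n_l/(n_l-1)$ and, by Hoeffding's inequality, bounded variance. Subgroup 1 contributes $O_p(\sqrt{K_0})$ to the sum in the numerator and $O_p(K_0)$ to the sum in the denominator. So the numerator is $-K_0\{1+o_p(1)\}$ and the denominator is $4mK_0\{1+o_p(1)\}$.

It follows that $\hat\beta\sqrt{K_0}\xrightarrow{p}-\sqrt\gamma$, and

$$\Theta_1=\{1+o(1)\}\,\hat w_1'(y-\hat\beta x)=\hat w_1'(y+\sqrt\gamma\,s)+o_p(1).$$

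On subgroup 1, the values $y_i+\sqrt\gamma\,s_i$ are bounded, with mean zero and mean square $1+\gamma$. The CLT for simple random sampling [4, Theorem 1] gives the result. ∎

### D.2. No covariates

Let $p=1/3$, so that $\kappa=E_*\xi_i^3=1/\sqrt2$. In each subgroup, let one third of the outcomes equal $\sqrt2$ and the rest equal $-1/\sqrt2$. Their first three moments are $0$, $1$, and $1/\sqrt2$. Thus $\Sigma=I_K$ and $\Lambda_k=1-1/m$.

Let $\Phi$ be the standard normal distribution function. Put $x=\gamma m^{1/6}$ and $K_0=\lfloor1/\{1-\Phi(x)\}\rfloor$. Because $m=O(\log^3n)$, we can fix $\gamma>0$ so small that $K_0\le n^{1/4}$ for large $n$.

Consider the rectangle that requires the first $K_0$ coordinates to be at most $(1-1/m)x$. Its Gaussian probability tends to $e^{-1}$, since $x^2/m\to0$. The vector $\Theta$ lies in it exactly when $\theta_k\le x$ for all $k\le K_0$.

The first $K_0$ subgroups contain $o(\sqrt n)$ persons. Comparing sampling with and without replacement, their assignments are within total variation distance $o(1)$ of independent Bernoulli assignments. We may therefore use the latter.

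Let $\bar\xi_k$ be the subgroup mean of $\xi_i$. Then $\hat\Lambda_k=1+\kappa\bar\xi_k-\bar\xi_k^2$, where $1+\kappa\bar\xi_k>0$, and $\hat\Lambda_k\theta_k=S_k$. Hence $\theta_k>x$ on the event

$$\mathcal B_k=\{S_k>x(1+\kappa\bar\xi_k)\}=\Big\{m^{-1/2}\sum_{i\in k}\xi_i\big(y_i-\kappa x/\sqrt m\big)>x\Big\}.$$

We now use the Cramér-Feller expansion [30]. Consider independent centered summands bounded by $C/\sqrt m$, with total variance 1 and total third moment $\gamma_3$. For $1\le x=o(\sqrt m)$, their sum exceeds $x$ with probability

$$\{1-\Phi(x)\}\exp\{\gamma_3x^3/6+O(x^4/m+x/\sqrt m)\}.$$

The sum defining $\mathcal B_k$ has variance $1+\kappa^2x^2/m$ and total third moment $\{1/2+o(1)\}/\sqrt m$. Since $x^4/m\to0$, standardizing it gives $K_0\Pr(\mathcal B_k)\to e^{\gamma^3/12}$.

The events $\mathcal B_k$ are independent. So the probability that $\Theta$ lies in the rectangle is at most $\exp(-e^{\gamma^3/12})+o(1)$, and this limit is strictly below $e^{-1}$. ∎
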